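# Finding the Optimal Base Classifier for Randomized Smoothing via Thresholded Ensembling

Claude

*Autonomous unpublished manuscript*

## Abstract

The certificates of randomized smoothing depend on a base classifier, and existing training methods are not known to find the best one. In this work, we determine when the best one can be found efficiently for two classes. On any finite dataset, one minimum cut yields a kernel vote whose reported average certified radius is arbitrarily close to the optimum over all measurable base classifiers. The same algorithm matches the optimal certified accuracy at radius $R$ up to $\varepsilon$, if it may certify the radius $\sqrt{R^2-2\sigma^2\ln(2/\varepsilon)}$ instead. Under a standard complexity assumption, we prove that this loss of radius is unavoidable, including the constant $2$ in front of $\sigma^2$. We also prove a dichotomy: a continuous robustness index can be optimized efficiently exactly when it is convex in the error probability under noise. For unknown distributions, we obtain corresponding guarantees against any learnable class by thresholding a small ensemble trained on reweighted Gaussian noise.

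## 1 Introduction

Certified defenses prove that a prediction cannot be changed by any small perturbation of the input. Randomized smoothing (Lecuyer et al., 2019; Cohen et al., 2019) is the most widely used such defense for large networks. It evaluates a base classifier on noisy copies of the input and converts the frequency of the correct answer into a certified radius. This conversion is tight, so the main remaining freedom is the choice of the base classifier.

Liu et al. (2020) ask how the optimal base classifier can be found. They introduce the $\gamma$-robustness index, which covers certified accuracy and the average certified radius (ACR), and propose SWEEN, which smooths a weighted average of candidates. They prove that large random ensembles contain a nearly optimal mixture, and that a surrogate loss can be minimized over the weights. Whether the index itself can be maximized is left open. It is a non-concave function on an infinite-dimensional space, and it depends on events of exponentially small probability.

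In this paper, we answer the question for two classes. The starting point is that the certified radius is convex in the error probability. This makes linear averaging ineffective, but it makes averaging followed by a threshold very effective. We call the resulting scheme Smoothed Thresholded ENsembling (STEN).

Our results are the following.

1. We compute a nearly optimal base classifier, among all measurable ones, in time polynomial in the dataset size, the dimension and $1/\varepsilon$ (Theorem 2). For the ACR reported by Monte Carlo certification, no relaxation is needed. For certified accuracy, the squared radius decreases by $2\sigma^2\ln(2/\varepsilon)$.

2. We prove matching lower bounds. The decrease cannot be improved to $2c\sigma^2\ln(1/\varepsilon)$ for any $c<1$ (Theorem 4). Every continuous index that our algorithm does not cover is intractable (Theorem 5), and so is certified accuracy with three classes (Proposition 2).

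3. We reduce learning these objectives to ordinary agnostic learning (Theorem 3). For the ACR reported from $N$ noise samples, $O(\varepsilon^{-2}\log N)$ ensemble members suffice. This result extends to $M$ classes with a factor $2-2/M$ in the loss.

## 2 Related Work

**Randomized smoothing** Base classifiers are trained by Gaussian augmentation (Cohen et al., 2019), adversarial training (Salman et al., 2019), or a differentiable proxy for the radius (Zhai et al., 2020). Sun et al. (2025) observe that the ACR favors easy examples, and that its unbounded version is maximized by a constant classifier. We therefore study bounded criteria. We know of no earlier polynomial-time algorithm for the globally optimal base classifier, and of no lower bound for this task.

**Model ensembling** After Liu et al. (2020), Horváth et al. (2022) explain the benefit of ensembles by variance reduction, and Z. Yang et al. (2022) by margins and gradient diversity. In adversarial learning, Feige et al. (2015), Montasser et al. (2020) and Ahmadi et al. (2024) build robust ensembles by reweighting finitely many perturbations of each example. Theorem 3 adapts this idea. Montasser (2026) and Hanneke and Shaeiri (2026) obtain sample complexity linear in the VC dimension by bagging, and the latter use a learned voting threshold. Both assume an oracle that minimizes the robust loss.

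**Optimal robust classifiers** For two classes, the optimal worst-case robust risk is given by optimal transport (Bhagoji et al., 2019; Pydi and Jog, 2020), and Y.-Y. Yang et al. (2020) prune a dataset by bipartite matching. Theorem 4 shows that accuracy certified by smoothing is harder to optimize.

The closest work is that of Bungert et al. (2023) on probabilistically robust learning (Robey et al., 2022; Raman et al., 2023). They study the loss $\mathcal L_\Psi$ defined below. For concave $\Psi$, they use submodularity and a convex extension to prove that minimizers exist. The role of concavity is thus due to them. We show that the reported certificate has this structure, give polynomial-time algorithms, and prove that concavity is necessary.

Our algorithms also borrow importance sampling from Karp and Luby (1983), cut representations of truncated costs from Kohli et al. (2009), and rounding with a default class from Hochbaum (1983) and Chekuri and Ene (2011).

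## 3 Preliminaries

**Notation** Let $\mathcal Y=\{1,\dots,M\}$ and let $\Delta$ be the probability simplex on $\mathcal Y$. A *base model* is a measurable map $f:\mathbb R^d\to\Delta$. A *classifier* is a base model with one-hot values. The data distribution is $\mathcal D$. We write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$. On $(0,\infty)$, the function $e^{t^2/2}\bar\Phi(t)$ decreases and $te^{t^2/2}\bar\Phi(t)$ increases. Hence, for $0<t'<t$,

$$e^{(t^2-t'^2)/2}\le \frac{\bar\Phi(t')}{\bar\Phi(t)}\le \frac{t}{t'}\,e^{(t^2-t'^2)/2}. \tag{1}$$

**Randomized smoothing** For $\delta\sim\mathcal N(0,\sigma^2I)$, define the *noise error* and the *radius function* by

$$\rho_f(x,y)=1-\mathbb E f_y(x+\delta),\qquad r(t)=\sigma\max\{\bar\Phi^{-1}(t),0\}.$$

The function $r$ is convex and nonincreasing on $(0,1]$.

**Theorem 1** (Cohen et al., 2019; Salman et al., 2019). *The smoothed classifier $x'\mapsto\arg\max_k\mathbb Ef_k(x'+\delta)$ predicts $y$ whenever $\|x'-x\|_2<r(\rho_f(x,y))$.*

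This is the radius estimated by the CERTIFY procedure of Cohen et al. For $M=2$ it equals the radius computed from the top two class probabilities.

**Robustness index** Let $\gamma:[0,\infty]\to[0,1]$ be nondecreasing, normalized by $\gamma(0)=0$ and $\gamma(\infty)=1$. The index of Liu et al. (2020) is

$$\mathcal I_\gamma(f)=\mathbb E_{\mathcal D}\,\gamma(r(\rho_f(x,y))).$$

The certified accuracy at radius $R>0$ is $\mathrm{CA}_R(f)=\mathbb P_{\mathcal D}[\rho_f\le\bar\Phi(R/\sigma)]$. Its supremum over all base models is $\mathrm{CA}^*_R$.

**Reported radius** CERTIFY counts the errors on $N$ noisy copies, where a non-deterministic base model samples its prediction. After $k<N$ errors it reports $r_k=r(q_k)$, where the Clopper–Pearson bound $q_k$ solves

$$\mathbb P[\mathrm{Bin}(N,q_k)\le k]=\alpha .$$

Set $q_N=1$ and $r_N=0$, and assume $r_0>0$. We take the class proposed in the preliminary stage of CERTIFY to be $y$. The expected reported ACR is then

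$$\mathrm{ACR}_N(f)=\mathbb E\,r_{\mathrm{Bin}(N,\rho_f(x,y))}.$$

## 4 STEN: Smoothed thresholded ensembling

This section presents the scheme, its guarantees and the lower bounds. All proofs are in Appendix A.

### 4.1 STEN: Overview

It is convenient to express every criterion through the noise error.

**Definition 1** (Profile). A *profile* is a nondecreasing function $\Psi:[0,1]\to[0,1]$ with $\Psi(0)=0$ and $\Psi(1)=1$. Its loss is $\mathcal L_\Psi(f)=\mathbb E_{\mathcal D}\Psi(\rho_f(x,y))$.

The index $\mathcal I_\gamma$ equals $1-\mathcal L_{\Psi_\gamma}$ for $\Psi_\gamma=1-\gamma\circ r$. The basic concave profiles are the *ramps* $\Psi_p(t)=\min\{t/p,1\}$ for $0<p\le1$. Both standard criteria reduce to concave profiles.

**Proposition 1.**

*(i) If $\alpha\le1/20$, the sequence $r_0,\dots,r_N$ is convex. Consequently $\mathrm{ACR}_N=r_0(1-\mathcal L_\Psi)$ for a concave $N$-Lipschitz profile $\Psi$.*

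*(ii) Let $0<\varepsilon<1$ and $R^2>2\sigma^2\ln(2/\varepsilon)$. Put*

$$R_\varepsilon=\sqrt{R^2-2\sigma^2\ln(2/\varepsilon)},\qquad p=\bar\Phi(R_\varepsilon/\sigma).$$

*Then $1-\mathrm{CA}_{R_\varepsilon}(f)\le\mathcal L_{\Psi_p}(f)\le1-\mathrm{CA}_R(f)+\varepsilon/2$ for every $f$.*

Given classifiers $h_1,\dots,h_K$ and probability weights $w_k$, let $v=\sum_kw_kh_k$. SWEEN smooths $v$. STEN first chooses a threshold $\theta\in[1/2,1)$ and a default class $y_0$, and smooths

$$T_{\theta,y_0}(z)=\begin{cases}y&\text{if }v_y(z)>\theta,\\ y_0&\text{if no class exceeds }\theta.\end{cases}$$

**Lemma 1.** *For every concave Lipschitz profile $\Psi$,*

$$\frac{1}{2-2/M}\min_{\theta,y_0}\mathcal L_\Psi(T_{\theta,y_0})\;\le\;\sum_kw_k\mathcal L_\Psi(h_k)\;\le\;\mathcal L_\Psi(v).$$

Thus a linear average never has a larger $\mathrm{ACR}_N$ than its best candidate. With two classes, a well-chosen threshold is never worse than the average candidate. Empirical gains from ensembles are consistent with this, because certification normally counts the arg max of the averaged outputs, which is already a nonlinear operation.

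### 4.2 Certified robustness of STEN models

We first compete with all base models on a given dataset. Let $\varphi_i$ be the density of $\mathcal N(x_i,\sigma^2I)$. A *kernel vote* with coefficients $a_i\ge0$ predicts the class $y$ that maximizes $\sum_{i:y_i=y}a_i\varphi_i(z)$.

**Theorem 2.** *Let $M=2$, let $\mathcal D$ be given by $n$ weighted points in $\mathbb R^d$, and let $\Psi$ be a continuous concave profile. For $\varepsilon,\eta\in(0,1)$, Algorithm 1 uses $\mathrm{poly}(n,d,1/\varepsilon,\log(1/\eta))$ operations and, with probability at least $1-\eta$, returns a kernel vote $\hat f$ with*

$$\mathcal L_\Psi(\hat f)\le\inf_f\mathcal L_\Psi(f)+\varepsilon,$$

*where the infimum is over all base models. In the settings of Proposition 1, it therefore achieves either of*

$$\mathrm{ACR}_N(\hat f)\ge\sup_f\mathrm{ACR}_N(f)-\varepsilon r_0,\qquad \mathrm{CA}_{R_\varepsilon}(\hat f)\ge\mathrm{CA}_R^*-\varepsilon .$$

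**Algorithm 1** (Optimal base classifier).

1. Approximate $\Psi$ by a mixture of ramps, and make one copy of each point for each ramp.
2. Draw samples from the pairwise overlaps of Gaussians with opposite labels.
3. Compute a minimum cut in a network that joins the two classes through these samples.
4. Discard the copies whose source or sink edge is cut, and return the kernel vote of the rest.

Here real arithmetic, uniform random numbers, and evaluations of elementary functions, $\Phi$ and $\Phi^{-1}$ have unit cost. Appendix A.3 explains how $\Psi$ is specified and discusses finite precision.

The operation count does not depend on $R/\sigma$, although the relevant error probabilities are about $e^{-R^2/2\sigma^2}$. The value of the cut also estimates the optimal loss, so it bounds what any network can achieve on the dataset.

We next turn to unknown distributions. An *agnostic learner* for a set $\mathcal H$ of classifiers receives $m(\varepsilon,\eta)$ independent examples from a distribution. With probability at least $1-\eta$, it returns a classifier whose ordinary error is within $\varepsilon$ of the best in $\mathcal H$.

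**Theorem 3.** *Let $\Psi$ be a concave $\Lambda$-Lipschitz profile and let $\varepsilon,\eta\in(0,1)$. Algorithm 2 calls an agnostic learner for $\mathcal H$ a total of $K=O(\varepsilon^{-2}\ln(e\Lambda))$ times and uses*

$$K\,m\!\left(\frac\varepsilon9,\frac{\eta}{2K}\right)+O\!\left(\frac{\ln(MK/\eta)}{\varepsilon^2}\right)$$

*examples from $\mathcal D$. With probability at least $1-\eta$, it returns a thresholded vote $\hat T$ of the $K$ learned classifiers with*

$$\mathcal L_\Psi(\hat T)\le\Big(2-\frac2M\Big)\inf_f\mathcal L_\Psi(f)+\varepsilon,$$

*where the infimum is over all mixtures of members of $\mathcal H$.*

For two classes, the output is therefore within $\varepsilon$ of every SWEEN model over $\mathcal H$, of any size, in the criterion itself. The ensemble size is $O(\varepsilon^{-2}\log N)$ for $\mathrm{ACR}_N$ and $O(\varepsilon^{-2}R^2/\sigma^2)$ for certified accuracy.

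Each training example uses $O(\Lambda/\varepsilon^2)$ noisy copies. For the ACR, this is $O(\varepsilon^{-2})$ times the number used in one certification.

### 4.3 Limits of efficient training

Consider algorithms that receive a finite weighted dataset in any dimension and output a base model that can be evaluated in polynomial time. We call a task *intractable* if solving it in randomized polynomial time, with probability $2/3$, would imply

$$\mathrm{NP}\subseteq\mathrm{BPTIME}\big(n^{O(\log n)}\big).$$

No restriction is placed on the architecture of the output.

**Theorem 4.** *Let $M=2$ and $0<c<1$. There are a constant $b=b(c)$ and arbitrarily small $\varepsilon>0$ with the following property. For every fixed $R,\sigma$ with $R^2\ge b\sigma^2\ln(1/\varepsilon)$, it is intractable to find $f$ such that*

$$\mathrm{CA}_{R'}(f)\ge\mathrm{CA}_R^*-\varepsilon,\qquad R'=\sqrt{R^2-2c\sigma^2\ln(1/\varepsilon)} .$$

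Together, Theorems 2 and 4 identify the price of efficient training as $(2+o(1))\sigma^2\ln(1/\varepsilon)$ in squared radius. The next result classifies all continuous indices.

**Theorem 5.** *Let $M=2$, fix $\sigma$, and let $\gamma$ be continuous on $[0,\infty]$.*

*(i) If $\Psi_\gamma$ is concave, then $\mathcal I_\gamma$ can be maximized within any fixed $\varepsilon>0$ in randomized polynomial time.*

*(ii) Otherwise, there is $\varepsilon_0>0$ such that maximizing $\mathcal I_\gamma$ within $\varepsilon_0$ is intractable.*

For continuously differentiable $\gamma$, case (i) holds exactly when $\gamma'(t)e^{t^2/2\sigma^2}$ is nondecreasing. Finally, the restriction to two classes in Theorem 2 cannot be removed.

**Proposition 2.** *Let $M=3$. There is an absolute constant $\varepsilon_0>0$ such that, for every sufficiently large fixed $R/\sigma$, it is intractable to find $f$ with $\mathrm{CA}_{0.9R}(f)\ge\mathrm{CA}^*_R-\varepsilon_0$.*

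All three lower bounds rest on one construction (Lemma 2). Gaussian noise around suitable clusters of points simulates the independent deletion of discrete features. This reduces a statement about all measurable base models to a finite combinatorial problem.

## 5 Conclusions

For two classes, we characterized the continuous robustness indices whose optimal base classifier can be approximated efficiently. We showed that the reported ACR is tractable, and we found the sharp loss of radius required for certified accuracy. Thresholded ensembles attain these guarantees.

The work is theoretical, and several limitations remain. The guarantee for certified accuracy requires $R^2>2\sigma^2\ln(2/\varepsilon)$, so it says nothing about small radii. The lower bounds concern worst-case datasets and use quasi-polynomial reductions. For $M\ge3$, we have not shown that the factor $2-2/M$ is optimal.

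## A Proofs

### A.1 Proof of Proposition 1

**Part (i).** Put $q_{-1}=0$ and $\ell_k=q_k-q_{k-1}>0$. We need $2r_k\le r_{k-1}+r_{k+1}$ for $1\le k<N$. This is immediate if $q_k\ge1/2$. Otherwise it suffices to prove $\ell_{k+1}\le\ell_k$, because $r$ is convex and nonincreasing.

We may assume $q_1<1/2$. Then $(N+1)2^{-N}<\alpha\le1/20$, so $N\ge8$. Write $F_k(t)=\mathbb P[\mathrm{Bin}(N,t)\le k]$. We argue by induction, starting from $k=0$.

*Base case.* Let $\lambda=\ln(1/\alpha)=-N\ln(1-q_0)\ge Nq_0$. Since $1-2q_0\le(1-q_0)^2$ and $\lambda\ge\ln20$,

$$F_1(2q_0)=(1-2q_0)^{N-1}\big(1+2(N-1)q_0\big)\le\alpha e^{-3\lambda/4}(1+2\lambda)<\alpha .$$

Hence $q_1\le2q_0$, that is, $\ell_1\le\ell_0$.

*Inductive step.* Let $k\ge1$ and $q_k<1/2$, and suppose $\ell_k\le\dots\le\ell_0$. Since $F_k(1/2)<1/2$, we have $k<(N-1)/2$. Define

$$W_k(u)=\Big(1+\frac u{q_{k-1}}\Big)^k,\quad S_k(u)=\Big(1-\frac u{1-q_{k-1}}\Big)^{N-k},\quad I(W,S;x)=-\int_0^xW(u)S'(u)\,du .$$

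We have $-F_k'(t)=(N-k)\binom Nkt^k(1-t)^{N-k-1}$ and

$$F_k(q_{k-1})-F_k(q_k)=F_k(q_{k-1})-F_{k-1}(q_{k-1})=\tbinom Nkq_{k-1}^k(1-q_{k-1})^{N-k}.$$

Dividing by the right side gives $I(W_k,S_k;\ell_k)=1$. The same identity holds for $k+1$. We compare the two integrands.

First, $q_{k-1}=\ell_0+\dots+\ell_{k-1}\ge k\ell_k$, so $q_k\le(k+1)q_{k-1}/k$. Since $(1+x/k)^k$ increases with $k$, it follows that $W_{k+1}\ge W_k$.

Second, $-F_k'$ has its mode at $t=k/(N-1)<1/2$. The variable $X\sim\mathrm{Bin}(N-1,t)$ has integer mean $k$, and hence median $k$ (Kaas and Buhrman, 1980). Also,

$$\frac{\mathbb P[X=k-1]}{\mathbb P[X=k]}=\frac{N-1-k}{N-k}\ge\frac12 .$$

Thus $\mathbb P[X\le k-1]\ge1/6$, and $F_{k-1}(t)\ge(1-t)/6>\alpha$. Therefore $q_{k-1}>t$, and the integrand $-W_kS_k'$ is decreasing. Bounding it by its value at zero gives $(N-k)\ell_k\ge1-q_{k-1}$. For $0\le u\le\ell_k$, this implies

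$$-\frac{S_{k+1}'(u)}{S_{k+1}(u)}=\frac{N-k-1}{1-q_k-u}\ge\frac{N-k}{1-q_{k-1}-u}=-\frac{S_k'(u)}{S_k(u)} .$$

The denominators are positive because $\ell_k<q_k<1/2$. Integrating, we obtain $S_{k+1}(u)/S_{k+1}(\ell_k)\ge S_k(u)/S_k(\ell_k)$.

Integration by parts gives

$$I(W,S;x)-1=S(x)\Big[\int_0^xW'(u)\frac{S(u)}{S(x)}\,du-W(x)\Big].$$

The bracket vanishes at $(W_k,S_k,\ell_k)$, so it is nonnegative at $(W_k,S_{k+1},\ell_k)$. Hence

$$I(W_{k+1},S_{k+1};\ell_k)\ge I(W_k,S_{k+1};\ell_k)\ge1=I(W_{k+1},S_{k+1};\ell_{k+1}).$$

This proves $\ell_{k+1}\le\ell_k$.

Finally, let $\Psi(t)=1-\mathbb E\,r_{\mathrm{Bin}(N,t)}/r_0$. Its derivative is $N$ times an average of the numbers $(r_k-r_{k+1})/r_0\in[0,1]$. Its second derivative is $-N(N-1)/r_0$ times an average of second differences of $(r_k)$. So $\Psi$ is a concave $N$-Lipschitz profile.

**Part (ii).** By (1), $\bar\Phi(R/\sigma)\le\varepsilon p/2$. Therefore

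$$\mathbb 1\{t>p\}\le\Psi_p(t)\le\mathbb 1\{t>\bar\Phi(R/\sigma)\}+\varepsilon/2 .$$

Take expectations. ∎

### A.2 Proof of Lemma 1

The right inequality is Jensen's inequality, since $\rho_f$ is affine in $f$. It holds for arbitrary mixtures of base models.

For the left inequality, draw $(x,y)\sim\mathcal D$ and $s$ independent noisy copies $z_1,\dots,z_s$ of $x$. Let $e^f=(1-f_y(z_j))_{j\le s}$. For $e\in[0,1]^s$ with decreasing rearrangement $e_{(1)}\ge\dots\ge e_{(s)}$, define

$$C(e)=\int_0^1\Psi\Big(\frac{|\{j:e_j\ge t\}|}s\Big)dt=\sum_j\lambda_je_{(j)},\qquad\lambda_j=\Psi\Big(\frac js\Big)-\Psi\Big(\frac{j-1}s\Big).$$

Let $\mathcal P$ be the convex hull of all permutations of $(\lambda_j)$. The $\lambda_j$ are nonincreasing, so the rearrangement inequality gives

$$C(e)=\max_{\nu\in\mathcal P}\langle\nu,e\rangle .$$

In particular, $C$ is convex.

Let $\Lambda$ be a Lipschitz constant of $\Psi$, and let $\hat\rho\sim\mathrm{Bin}(s,\rho)/s$ with $\rho>0$. Concavity gives $\Psi(\rho)-\Psi(\hat\rho)\le\Psi(\rho)|\rho-\hat\rho|/\rho$. Also $\Psi(\rho)\le\sqrt{\Lambda\rho}$ and $\mathbb E|\rho-\hat\rho|\le\sqrt{\rho/s}$. Together with Jensen's inequality, this yields

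$$\Psi(\rho)-\sqrt{\Lambda/s}\le\mathbb E\Psi(\hat\rho)\le\Psi(\rho), \tag{2}$$

which is trivial for $\rho=0$. Hence every classifier $h$ satisfies

$$\mathcal L_\Psi(h)-\sqrt{\Lambda/s}\le\mathbb EC(e^h)\le\mathcal L_\Psi(h). \tag{3}$$

Now fix $(x,y)$ and put $G(t)=\Psi(\mathbb P[1-v_y(x+\delta)\ge t])$. If $y_0\ne y$, an error of $T_{\theta,y_0}$ requires $1-v_y\ge1-\theta$. If $y_0=y$, it requires $1-v_y>\theta$. For uniformly random $\theta$ and $y_0$, the expected loss at $(x,y)$ is therefore at most

$$\Big(2-\frac2M\Big)\int_0^{1/2}G+\frac2M\int_{1/2}^1G\le\Big(2-\frac2M\Big)\int_0^1G .$$

Applying (2) at each $t$ and averaging over $\mathcal D$, we get

$$\min_{\theta,y_0}\mathcal L_\Psi(T_{\theta,y_0})\le\Big(2-\frac2M\Big)\Big(\mathbb EC(e^v)+\sqrt{\Lambda/s}\Big). \tag{4}$$

By convexity and (3), $\mathbb EC(e^v)\le\sum_kw_k\mathcal L_\Psi(h_k)$. Let $s\to\infty$. ∎

### A.3 Proof of Theorem 2

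If only one class occurs, a constant classifier is optimal. Otherwise put $\xi=\varepsilon/4$.

**Step 1: ramps.** Take breakpoints $0=t_0<\dots<t_J=1$, with $J=O(1/\varepsilon)$, between which $\Psi$ increases by at most $\xi$. These points and their values are all that the algorithm needs to know about $\Psi$. For a $\Lambda$-Lipschitz profile, bisection finds them with $O(\varepsilon^{-1}\log(2\Lambda/\varepsilon))$ evaluations. If $\Psi$ is a ramp, this step is skipped.

The piecewise linear interpolant is concave and lies between $\Psi-\xi$ and $\Psi$. It is a convex combination of the ramps $\Psi_{t_l}$. The coefficient of $\Psi_{t_l}$ is $t_l$ times the drop in slope at $t_l$, where the slope after $1$ is zero.

Split each data point into copies according to these coefficients, and discard copies of weight zero. We obtain at most $nJ$ items $(x_i,y_i)$, with weights $w_i$ summing to one and levels $p_i$. The objective

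$$F(f)=\sum_iw_i\min\{\rho_f(x_i,y_i)/p_i,1\}$$

satisfies $F\le\mathcal L_\Psi\le F+\xi$.

**Step 2: choosing a subset.** Put $u_i=(w_i/p_i)\varphi_i$. For a set $S$ of items, let $P_S$ and $Q_S$ be the sums of $u_i$ over its items of class 1 and class 2. Then

$$F(f)=\min_S\Big[w(S^c)+\int(P_Sf_2+Q_Sf_1)\Big].$$

For fixed $S$, the integral is minimized by the kernel vote $f_S$ that predicts class 1 where $P_S\ge Q_S$. Define

$$B(S)=\int\min\{P_S,Q_S\},\qquad G(S)=w(S^c)+B(S).$$

Then $\min_fF(f)=\min_SG(S)\le1$ and $F(f_S)\le G(S)$.

**Step 3: one sample for all subsets.** Let $\Pi$ be the number of pairs $(i,j)$ with $y_i=1$ and $y_j=2$. For these pairs, set

$$m_{ij}=\min\{u_i,u_j\},\qquad\mu=\frac1\Pi\sum_{i,j}\frac{m_{ij}}{\int m_{ij}} .$$

Since $\ln(u_i/u_j)$ is affine, $m_{ij}$ equals $u_i$ on a possibly degenerate halfspace and $u_j$ on its complement. So the density $\mu$ can be evaluated and sampled using $\Phi$ and $\Phi^{-1}$.

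The minimum of nonnegative numbers is subadditive in each argument, and $\int m_{ij}\le B(S)$ when $i,j\in S$. Therefore

$$\min\{P_S,Q_S\}\le\sum_{i,j\in S}m_{ij}\le\Pi\,B(S)\,\mu .$$

Draw $Z_1,\dots,Z_s$ independently from $\mu$, and let

$$\hat B(S)=\frac1s\sum_k\frac{\min\{P_S,Q_S\}(Z_k)}{\mu(Z_k)} .$$

Each summand has mean $B(S)$ and lies in $[0,\Pi B(S)]$. By the Chernoff bound,

$$\mathbb P\big[|\hat B(S)-B(S)|>\xi B(S)\big]\le2e^{-s\xi^2/(3\Pi)} .$$

Take $s=\lceil3\Pi\xi^{-2}\ln(2^{nJ+1}/\eta)\rceil$. With probability at least $1-\eta$, the function $\hat G(S)=w(S^c)+\hat B(S)$ is then within a factor $1\pm\xi$ of $G(S)$ for all $S$.

**Step 4: the cut.** Build a directed network on the items and samples with the following edges.

- Each class-1 item $i$ has an edge from the source, of capacity $w_i$. It has an edge to each sample $k$, of capacity $u_i(Z_k)/(s\mu(Z_k))$.
- Each class-2 item $j$ has an edge to the sink, of capacity $w_j$. It has an edge from each sample $k$, of capacity $u_j(Z_k)/(s\mu(Z_k))$.

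Given a cut, let $S$ consist of the class-1 items on the source side and the class-2 items on the sink side. The other items contribute $w(S^c)$. Sample $k$ contributes $P_S(Z_k)/(s\mu(Z_k))$ on the sink side and $Q_S(Z_k)/(s\mu(Z_k))$ on the source side. A minimum cut thus gives a minimizer $\hat S$ of $\hat G$, and

$$\mathcal L_\Psi(f_{\hat S})\le G(\hat S)+\xi\le\frac{1+\xi}{1-\xi}\min_SG(S)+\xi\le\inf_f\mathcal L_\Psi(f)+\varepsilon .$$

The two consequences follow from Proposition 1, with accuracy $\varepsilon/2$ for certified accuracy. ∎

*Finite precision.* In the setting of the lower bounds, $\Psi$ and $\varepsilon$ are fixed. One may then take $\mu=\sum_iw_i\varphi_i$. The summands of $\hat B$ are bounded by the constant $1/\min_ip_i$, so Hoeffding's inequality gives additive accuracy for all $S$. Rounding the samples and capacities to polynomially many digits is then harmless, and the algorithm runs in ordinary polynomial time.

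### A.4 Proof of Theorem 3

We use the notation of Appendix A.2 and Algorithm 2. Each $\nu\in\mathcal P$ is a probability vector with entries at most $\Lambda/s$. Hence

$$0\le H(\nu):=\sum_j\nu_j\ln(s\nu_j)\le\ln\Lambda .$$

The function $H$ is 1-strongly convex in the $\ell_1$ norm, and $\|e^{h_k}\|_\infty\le1$. The regret bound for following the regularized leader (Shalev-Shwartz, 2012, Theorem 2.11) gives, for every $(x,y,z_1,\dots,z_s)$,

$$\max_{\nu\in\mathcal P}\sum_{k=1}^K\langle\nu,e^{h_k}\rangle-\sum_{k=1}^K\langle\nu^k,e^{h_k}\rangle\le\frac{\ln\Lambda}\beta+\beta K\le\xi K .$$

Condition on the learned classifiers, let $v=K^{-1}\sum_kh_k$, and average over a fresh tuple. This yields

$$\mathbb EC(e^v)\le\frac1K\sum_k\mathrm{err}_{\mathcal D_k}(h_k)+\xi .$$

Let $L^*=\inf_{h\in\mathcal H}\mathcal L_\Psi(h)$. By Jensen's inequality, this is also the infimum over mixtures. For every $h\in\mathcal H$, (3) gives

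$$\mathrm{err}_{\mathcal D_k}(h)=\mathbb E\langle\nu^k,e^h\rangle\le\mathbb EC(e^h)\le\mathcal L_\Psi(h).$$

With probability at least $1-\eta/2$, all calls to the learner succeed, and then $\mathrm{err}_{\mathcal D_k}(h_k)\le L^*+\xi$ for every $k$. By (4), some thresholded vote has loss at most $(2-2/M)(L^*+3\xi)$.

There are at most $MK$ distinct thresholded votes $T$. By Hoeffding's inequality, with probability at least $1-\eta/2$ all validation averages are within $\xi$ of $\mathbb EC(e^T)$. By (3), the selected vote is within $3\xi$ of the best one. The total additive error is at most $9\xi=\varepsilon$. ∎

### A.5 Simulating erasures by Gaussian noise

**Definition 2** (Erasure instance). An erasure instance has a finite set $E$ of *features* with retention probabilities $q_e\in(0,1)$. It also has finitely many *types* $t$, each with a set $F_t\subseteq E$, a label $y_t$ and a weight $w_t$, where the weights sum to one.

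Type $t$ produces a random set $T\subseteq F_t$ by retaining each feature $e$ independently with probability $q_e$. A *rule* is a map $\pi:2^E\to\Delta$. Its error on type $t$ is $\rho_t(\pi)=1-\mathbb E\,\pi_{y_t}(T)$.

**Lemma 2.** *Fix $\sigma,\xi>0$, an integer $k$, and a finite set of retention probabilities. Consider erasure instances with at most $n$ types and features and with all $|F_t|\le k$. In time $n^{O(\log n)}$ one can construct an integer $m$ and points $x_{t,i}$, for $i\in\{1,\dots,m\}^E$, such that $x_{t,i}$ depends on $i$ only through $(i_e)_{e\in F_t}$ and the following hold.*

*(a) For every rule $\pi$, some base model $f$ satisfies $|\rho_f(x_{t,i},y_t)-\rho_t(\pi)|\le\xi$ for all $t,i$.*

*(b) For every base model $f$, there are rules $\pi^i$ with $\mathbb E_i|\rho_f(x_{t,i},y_t)-\rho_t(\pi^i)|\le\xi$ for all $t$, where $i$ is uniform.*

The construction hides one shifted coordinate among many, as in sparse Gaussian detection (Ingster and Suslina, 2003).

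*Proof.* Rescale so that $\sigma=1$, and let $\zeta=\xi/(2k+1)$. Choose $\tau=O(\log n)$ so large that

$$|E|e^{-\tau\zeta}\le\zeta,\qquad L_e:=\tau+\Phi^{-1}(q_e)\ge\zeta^{-2}(1-q_e)^{-2}\quad\text{for all }e.$$

Put $m=\lceil e^{\tau^2/2}\rceil$, and give each feature a block of $m$ coordinates. The point $x_{t,i}$ has value $L_e$ at coordinate $(e,i_e)$ for $e\in F_t$, and is zero elsewhere. There are at most $nm^k=n^{O(\log n)}$ distinct points.

For a noisy copy $z$ of $x_{t,i}$, the set

$$T=\{e\in F_t:z_{e,i_e}>\tau\}$$

has exactly the distribution in Definition 2.

*(a)* Let $\hat T(z)=\{e:\max_jz_{e,j}>\tau+\zeta\}$ and $f=\pi\circ\hat T$. Each shifted coordinate lies in $(\tau,\tau+\zeta]$ with probability at most $\zeta$. Some unshifted coordinate exceeds $\tau+\zeta$ with probability at most

$$|E|\,m\,\bar\Phi(\tau+\zeta)\le|E|e^{-\tau\zeta}\le\zeta .$$

So $\mathbb P[\hat T\ne T]\le(k+1)\zeta$.

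*(b)* Fix a block and drop the subscript $e$. Suppose that coordinate $j$ is shifted, and condition on $z_j\le\tau$. Relative to the standard Gaussian measure $\mathbb P_0$, the block then has density

$$g_j(z)=\frac{e^{Lz_j-L^2/2}\,\mathbb 1\{z_j\le\tau\}}{1-q}.$$

The functions $g_j-1$ are independent and centered under $\mathbb P_0$, so they are orthogonal. Since the density of $\mathcal N(L,1)$ is at most one,

$$\mathbb E_0g_j^2\le\frac1{(1-q)^2}\int_{-\infty}^\tau e^{Lu-L^2/2}\,du\le\frac{e^{\tau^2/2}}{(1-q)^2L}\le\zeta^2m .$$

For any measurable $\psi:\mathbb R^m\to[0,1]$, Bessel's inequality gives $\sum_j(\mathbb E_0[(g_j-1)\psi])^2\le\zeta^2m$. Thus

$$\frac1m\sum_j\big|\mathbb E_0[g_j\psi]-\mathbb E_0\psi\big|\le\zeta . \tag{5}$$

Define $\pi^i(T)$ as the mean of $f$ under the following product measure. A block $e\in T$ has coordinate $i_e$ shifted by $L_e$ and conditioned to exceed $\tau$. Every other block is standard Gaussian. This definition does not depend on the type.

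Conditionally on $T$, the actual law of $z$ differs from this measure only in the blocks $e\in F_t\setminus T$. Replace these blocks by standard Gaussians, one at a time. At each replacement, integrating $f_{y_t}$ over the other blocks gives a function $\psi$ that does not depend on $i_e$. By (5), the mean absolute change is at most $\zeta$. Averaging over $T$ gives the bound $k\zeta$.

Finally, rounding the nonzero coordinates to rationals within $\zeta$ changes each noise error by at most $k\zeta$. Both total errors are at most $\xi$. ∎

Let $\mathcal D$ be the law of $(x_{t,i},y_t)$, where $t$ is drawn by weight and $i$ is uniform. Lemma 2 and Markov's inequality have three consequences.

- **(S1)** If some rule has error at most $a$ on types of total weight $\beta$, then some $f$ has $\mathbb P_{\mathcal D}[\rho_f\le a+\xi]\ge\beta$.
- **(S2)** If under every rule the types with error below $2a$ have weight at most $\beta$, then every $f$ has $\mathbb P_{\mathcal D}[\rho_f\le a]\le\beta+\xi/a$.
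- **(S3)** For a continuous profile, $|\inf_f\mathcal L_\Psi(f)-\min_\pi\sum_tw_t\Psi(\rho_t(\pi))|\to0$ as $\xi\to0$, uniformly over instances.

### A.6 Proof of Theorem 4

A $k$-CSP consists of constraints, each on $k$ distinct variables over an alphabet of size $A$. Its value is the largest fraction of constraints that one assignment satisfies. We use the following case of Theorem 1.4 of Minzer and Zheng (2025):

> For every $k\ge2$ and all sufficiently large $A$, it is NP-hard to distinguish value at least $3/4$ from value at most $A^{-(k-1-1/k)}$.

**Parameters.** Choose $k\ge2$ with $1-1/k-1/k^2>c(1+1/k)$. Set

$$B=A^{1+1/k},\quad\varepsilon=\frac1{4(k+1)B},\quad C=\frac{A^{1-1/k-1/k^2}}{64},\quad\ell=\lceil16\log_2A\rceil,\quad b=34k .$$

For large $A$, we have $C\ge4\varepsilon^{-c}$. Let $p=\bar\Phi(R/\sigma)$. Since $R'\ge R/2$, (1) gives

$$\bar\Phi(R'/\sigma)\le2\varepsilon^{-c}p\le Cp/2 . \tag{6}$$

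Moreover, $p\le\varepsilon^{b/2}\le A^{-17k}$ and $2^\ell\le A^{17}$. Therefore

$$\kappa:=2^{\ell-1}p<1,\qquad2Cp<2^{-(k-1)\ell}/4 . \tag{7}$$

Encode the $A$ letters by binary words of length $\ell$ with pairwise Hamming distances at least $\log_2(2A)$. Random words work with positive probability, since a given pair has distance below $\ell/4$ with probability at most $e^{-\ell/8}$.

**The instance.** Each variable $v$ has $2\ell$ features, one for each position and bit value. Each is retained with probability $1/2$. The codeword of a letter $a$ selects a set $F_{v,a}$ of $\ell$ of these features. One further feature $\star$ is retained with probability $1-\kappa$. There are two kinds of types, whose weights we normalize at the end.

- A *pattern* corresponds to a constraint on $v_1,\dots,v_k$ and a satisfying tuple $a_1,\dots,a_k$. It has class 2 and features $\bigcup_iF_{v_i,a_i}$. Its weight is one over the number of constraints.
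- The *guard* of $v$ has class 1. Its features are $\star$ and all $2\ell$ features of $v$. Its weight is the total weight of the patterns involving $v$.

Let $W$ be the total weight of the patterns, so the guards weigh $kW$. A random assignment satisfies a fraction $W/A^k$ of the constraints on average. If $W>B$ or $W=0$, we can therefore decide the CSP directly. Assume $0<W\le B$.

**Completeness.** Suppose that an assignment $a(\cdot)$ has value at least $3/4$. Predict class 2 exactly when $T\subseteq\bigcup_vF_{v,a(v)}$. Patterns that agree with the assignment have error zero. Each guard has error $\kappa2^{-\ell}=p/2$. So the types with error at most $p/2$ weigh at least $kW+3/4$.

**Soundness.** Suppose that the value is at most $A^{-(k-1-1/k)}$. Fix a rule $\pi$, and call a type *good* if its error is at most $2Cp$.

Call a subset of $F_{v,a}$ *exclusive* if it lies in no other $F_{v,a'}$. By the distance of the code, at least half of the subsets of $F_{v,a}$ are exclusive. Let the list $\mathcal A_v$ contain the letters $a$ for which $\pi_2$ has average at least $1/2$ over the exclusive subsets of $F_{v,a}$.

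The guard of $v$ produces each such subset with probability $\kappa2^{-2\ell}$. Its error is thus at least

$$|\mathcal A_v|\,\kappa2^{-\ell}/4=|\mathcal A_v|\,p/8 .$$

So a good guard has $|\mathcal A_v|\le16C$. A pattern with some $a_i\notin\mathcal A_{v_i}$ has error at least $2^{-(k-1)\ell}/4$, and by (7) it is not good.

Assign each variable with a good guard and a nonempty list a uniformly random letter from its list, and assign the others arbitrarily. A good pattern whose guards are all good agrees with this assignment with probability at least $(16C)^{-k}$. Such patterns therefore weigh at most

$$(16C)^kA^{-(k-1-1/k)}=4^{-k}\le1/4 .$$

The other good patterns weigh no more than the guards that are not good. Hence the good types weigh at most $kW+1/4$.

**Conclusion.** Normalize the weights, and put $\beta=(kW+1/4)/((k+1)W)$. The gap between the two cases is at least $1/(2(k+1)B)=2\varepsilon$. Apply Lemma 2 with $\xi=p\varepsilon/2$.

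In the first case, (S1) gives $\mathrm{CA}^*_R\ge\beta+2\varepsilon$. By (6), a solution $f$ of the task then satisfies

$$\mathbb P_{\mathcal D}[\rho_f\le Cp/2]\ge\beta+\varepsilon .$$

In the second case, (S2) shows that every $f$ satisfies

$$\mathbb P_{\mathcal D}[\rho_f\le Cp]\le\beta+\varepsilon/2 .$$

Since $Cp$ is a constant, sampling estimates all noise errors within $Cp/5$ in time polynomial in the dataset size. The weight of the points with estimate at most $3Cp/4$ distinguishes the two cases. The total running time is $n^{O(\log n)}$. ∎

### A.7 Proof of Theorem 5

Part (i) follows from Theorem 2. For part (ii), we reduce from Max-Cut. There are constants $c_0<c_1$ for which it is NP-hard to distinguish graphs whose largest cut contains at most a fraction $c_0$ of the edges from those where it contains at least $c_1$ (Håstad, 2001). Write $\mathrm{cut}(G)$ for this fraction.

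**A violation of convexity.** The function $u=1-\Psi_\gamma$ is continuous, nonincreasing and not convex. Put

$$p_0=\max\{t:u(t)=1\},\qquad p_1=\min\{t:u(t)=0\},\qquad h=1-p_0 .$$

Then $p_0<p_1\le1/2<h$.

Take a chord of $u$ that $u$ exceeds somewhere, and let $t_0$ be the leftmost maximizer of their difference. Then $0<t_0<1/2$, and $u(t_0-b)+u(t_0+b)<2u(t_0)$ for all small $b>0$. Fix $b$ so small that $q=b/t_0$ also satisfies $(1-q)^2h>1/2$. Define

$$\kappa_1=\frac{t_0-b}{(1-q)^2h}<1,\qquad U(t)=u(t_0-b+bt),$$

$$\Gamma=U(1)-\frac{U(0)+U(2)}2>0,\qquad\beta=\frac{U(0)-U(2)}2\ge0 .$$

For bits $\chi,\chi'$, we have

$$U(\chi+\chi')+\beta(\chi+\chi')=U(0)+\Gamma\,\mathbb 1\{\chi\ne\chi'\}. \tag{8}$$

**The instance.** Each vertex of $G$ is a feature, retained with probability $q$. A *damped type* $(F,\kappa)$ has class 1, the features in $F$, and a private feature retained with probability $1-\kappa$. For each edge $vv'$, create three groups of types:

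1. the damped type $(\{v,v'\},\kappa_1)$, of weight $1$;
2. for each endpoint, say $v$, a class-2 type $\{v\}$ of weight $\lambda_1$ and the damped type $(\{v\},\kappa_2)$ of weight $\lambda_2$;
3. a class-2 type $\emptyset$ of weight $\lambda_3$ and the damped type $(\emptyset,\kappa_3)$ of weight $\lambda_4$.

A type *gains* its weight times $u$ of its error, and we maximize the total gain. Sets that contain a private feature or two vertices arise only from class 1, so we may assume that the rule predicts class 1 on them. The remaining variables are $s_0=\pi_2(\emptyset)$ and $s_v=\pi_2(\{v\})$. The three groups gain

$$u\big(\kappa_1[(1-q)^2s_0+q(1-q)(s_v+s_{v'})]\big),\qquad V(s_0,s_v)+V(s_0,s_{v'}),\qquad Z(s_0).$$

Here, with $x=(1-q)s_0+qs$,

$$V(s_0,s)=\lambda_1u(1-x)+\lambda_2u(\kappa_2x),\qquad Z(s_0)=\lambda_3u(1-s_0)+\lambda_4u(\kappa_3s_0).$$

**Forcing a binary choice at each vertex.** Suppose first that $s_0=h$. The first group then gains $U((s_v+s_{v'})/h)$. Let $\omega=\Gamma(c_1-c_0)/8$. Choose $\zeta\in(0,h/2)$ such that $U$ varies by at most $\omega$ on intervals of length $2\zeta/h$. Set

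$$\kappa_2=\frac{p_1}{(1-q)h+q\zeta}<1 .$$

The term $u(\kappa_2x)$ is positive at $s=0$ and vanishes for $s\ge\zeta$. Since $1-x=p_0+q(h-s)$, the term $u(1-x)$ equals one at $s=h$. It is at most $u(p_0+q\zeta)<1$ for $s\le h-\zeta$.

Choose $\lambda_1$ so large that $V_0:=\lambda_1-\beta>\lambda_1u(p_0+q\zeta)$. By continuity, we can then choose $\lambda_2$ so that $\max_{s\in[0,\zeta]}V(h,s)=V_0$. Let $s^*$ attain this maximum.

With $\chi(s)=\mathbb 1\{s>h-\zeta\}$, every $s\in[0,1]$ satisfies

$$V(h,s)\le V_0+\beta\chi(s),\qquad s\ge(h-\zeta)\chi(s).$$

For $s\in\{s^*,h\}$, the first inequality is an equality and $|s-h\chi(s)|\le\zeta$. Now use (8) and the monotonicity of $U$. The optimal gain per edge of the first two groups is within $\omega$ of

$$2V_0+U(0)+\Gamma\,\mathrm{cut}(G).$$

**Forcing $s_0$ to be near $h$.** By uniform continuity, there is $\zeta'\in(0,h)$ such that moving $s_0$ by at most $\zeta'$ from $h$ changes the gain per edge of these groups by at most $\omega$. Set $\kappa_3=p_1/(h+\zeta')<1$. Choose $\lambda_4$ and then $\lambda_3$ so that

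$$\lambda_4u(\kappa_3h)\ge1+2\lambda_1+2\lambda_2,\qquad\lambda_3u(p_0+\zeta')+\lambda_4\le\lambda_3 .$$

If $|s_0-h|>\zeta'$, then

$$Z(s_0)\le\lambda_3\le Z(h)-(1+2\lambda_1+2\lambda_2).$$

The first two groups gain at most $1+2\lambda_1+2\lambda_2$ per edge, so resetting $s_0=h$ does not decrease the total. Both $Z$ and the total gain thus have maximizers with $|s_0-h|\le\zeta'$. The optimal gain per edge is therefore within $2\omega$ of

$$\max Z+2V_0+U(0)+\Gamma\,\mathrm{cut}(G).$$

The two Max-Cut cases differ by at least $\Gamma(c_1-c_0)/2$ per edge. No parameter depends on $G$, so a constant gap survives normalization and rational approximation of the weights. By (S3), a constant gap also holds for $\sup_f\mathcal I_\gamma(f)$ on the dataset of Lemma 2.

The index of a given base model can be estimated by sampling. An algorithm with sufficiently small error $\varepsilon_0$ would thus distinguish the two cases in time $n^{O(\log n)}$. ∎

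### A.8 Proof of Proposition 2

Let $\iota(G)$ be the largest fraction of the vertices of $G$ that form an independent set. For graphs of maximum degree three, approximating $\iota(G)$ within some absolute additive constant is NP-hard (Berman and Karpinski, 1999). Components isomorphic to $K_4$ can be solved separately. By Brooks' theorem, the remaining graph has a proper 3-coloring, which can be found in polynomial time.

Make each vertex a type, with uniform weights and with its color as the label. Its features are its incident edges, padded to exactly three by private features. Let $p=\bar\Phi(R/\sigma)$, retain each feature with the probability $q$ defined by $(1-q)^3=p/2$, and put $a=q(1-q)^2/4$.

The vertices of an independent set have disjoint feature sets. Some rule is therefore correct on all of them whenever $T\ne\emptyset$, which gives error at most $p/2$.

Conversely, both endpoints of an edge $e$ produce $\{e\}$ with probability $4a$. Their labels differ, so one of them has error at least $2a$. Under any rule, the types with error below $2a$ thus form an independent set.

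For $\xi\le p/2$, (S1) and (S2) give

$$\mathrm{CA}_R^*\ge\iota(G),\qquad\mathbb P_{\mathcal D}[\rho_f\le a]\le\iota(G)+\xi/a\quad\text{for every }f .$$

As $R/\sigma\to\infty$, we have $a=\Theta(p^{2/3})$ and $\bar\Phi(0.9R/\sigma)=p^{0.81+o(1)}$. So eventually $\bar\Phi(0.9R/\sigma)\le a/2$.

Given a solution $f$, estimate its noise errors within $a/5$. The weight of the points with estimate at most $3a/4$ lies between $\iota(G)-\varepsilon_0$ and $\iota(G)+\xi/a$. For small $\varepsilon_0$ and $\xi$, this solves the NP-hard problem in time $n^{O(\log n)}$. ∎

## B Detailed STEN algorithm

The objects $e^h$, $C$ and $\mathcal P$ are defined in Appendix A.2.

**Algorithm 2** (Learning a STEN model).

1. Set $\xi=\varepsilon/9$, $s=\lceil\Lambda/\xi^2\rceil$, $K=\lceil4\ln(e\Lambda)/\xi^2\rceil$ and $\beta=\xi/2$.

2. For $k=1,\dots,K$, run the learner on $m(\xi,\eta/(2K))$ fresh examples from a distribution $\mathcal D_k$, and call its output $h_k$. To draw one example from $\mathcal D_k$, draw $(x,y)\sim\mathcal D$ and noisy copies $z_1,\dots,z_s$, compute

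$$\nu^k=\arg\max_{\nu\in\mathcal P}\Big\{\beta\sum_{l<k}\langle\nu,e^{h_l}\rangle-\sum_j\nu_j\ln(s\nu_j)\Big\},$$

   and output $(z_j,y)$ with probability $\nu^k_j$.

3. Form $v=K^{-1}\sum_kh_k$. Draw $\lceil\xi^{-2}\ln(4MK/\eta)\rceil$ fresh examples, each with $s$ noisy copies. Return the thresholded vote $T$ with the smallest average of $C(e^T)$ on these examples.

The maximization in Step 2 is an entropic projection onto a permutahedron. It can be computed by sorting and isotonic regression (Lim and Wright, 2016).
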